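# A Short Proof of the Cooperation-Rate Bound for Adaptive Networks with Self-Interested Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Yu, van der Schaar, and Sayed that an agent following their reputation protocol eventually shares its estimate with probability at most $c^o/c_k$, where $c_k$ is its communication cost and $c^o$ does not depend on the costs. The original derivation treats three operating regions separately, discards higher-order terms, and models the combination weights as independent of the errors. We give a short proof with no regions and no discarded terms. It establishes mean-square stability and the bound for the exact protocol, without the independence model. Under that model, two inequalities also recover the original order $c^o=O(\mu)$ in the step-size $\mu$. A two-agent example shows that this order can fail once the model is dropped.

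**Index Terms:** Adaptive networks, diffusion strategy, reputation protocol, state-dependent weights, mean-square stability.

## I. Introduction

Agents in an adaptive network learn a common parameter by alternating local updates with exchanges of estimates. When transmissions are costly, a self-interested agent needs a reason to take part. Yu, van der Schaar, and Sayed [1] supply one through a reputation protocol, under which an agent transmits when its predicted benefit is large relative to its cost. Their main theorem [1, Thm. 1] bounds the long-run cooperation rate of agent $k$ by $\min\{c^o/c_k,1\}$. The expected expense of communication therefore stays bounded however costly a transmission becomes.

The theorem follows from Markov's inequality once the mean-square error is bounded uniformly in the costs. That error bound is the difficult step, because the combination weights depend on the errors they combine. In [1] it is obtained by distinguishing a far field, a near field, and a middle field. In each region the weights are replaced by surrogates that are independent of the errors. We know of no other proof of the theorem.

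One established tool for diffusion strategies is the block maximum norm, which convex combinations cannot increase. Takahashi, Yamada, and Sayed [2] used it to study stability under adaptive combiners. A second tool, used by Chen and Sayed [3] and again in [1], is to apply Jensen's inequality and follow the largest mean-square error in the network. We use both. Our main step is to take the maximum over agents *before* the expectation. With probability bounded away from zero, all agents receive informative regressors at the same time, so the largest error contracts whatever the weights are. The stability proof never examines the actions or the reputations.

We prove three statements.

1. For the exact protocol, the cooperation-rate bound holds with an explicit $c^o$ that is independent of all costs.
2. Under the independence model of [1], it holds with $c^o=O(\mu)$. This is the full conclusion of the original theorem under the original assumptions.
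3. For the exact protocol, the order $c^o=O(\mu)$ is false in general.

The first two are proved in Secs. III-A and III-B. The third, proved in Appendix A, is not needed for them and only explains why they must be stated separately. Lobel, Ozdaglar, and Feijer [4] showed earlier, in a different model, that state-dependent communication can invalidate constant step-size error bounds. Our example uses another mechanism, the non-extinction of a two-particle Fleming–Viot system [5].

**Notation:** The regressors $u_{k,i}$ are rows and all other vectors are columns. The symbol $*$ denotes conjugate transposition, $\|x\|$ is the Euclidean norm, and $\|x\|_R^2=x^*Rx$.

## II. System Model

### A. Data Model

Each of $N$ agents estimates $w^o\in\mathbb C^M$ from the measurements
$$d_k(i)=u_{k,i}w^o+v_k(i),\qquad i\ge0 .$$
We adopt the conditions used in the analysis of [1].

**Assumption 1 (Data).** The variables $\{u_{k,i},v_k(i)\}$ have zero mean and are mutually independent. The data at time $i$ are independent of the history $\mathcal F_{i-1}$ of the network. Moreover,
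$$\mathbb E\,u_{k,i}^*u_{k,i}=R_{u,k}>0,\qquad \mathbb E|v_k(i)|^2=\sigma_{v,k}^2,\qquad \mathbb E\|u_{k,i}\|^4\le m<\infty .$$

We will use the constants
$$\beta=\min_k\lambda_{\min}(R_{u,k}),\qquad \lambda=\max_k\lambda_{\max}(R_{u,k}),$$
$$s=\max_k\sigma_{v,k}^2\operatorname{Tr}(R_{u,k}),\qquad \gamma=\frac\beta2\Big(\frac{\beta^2}{4m}\Big)^N .$$
Note that $\beta^2\le\lambda^2\le m$, and hence $\gamma<\beta$.

### B. Random Pairing and Diffusion Strategy

At each time, an agent is paired with at most one neighbor, independently of the data and of the past. Let $\mathbf 1_{k\ell}(i)$ indicate that $k$ and $\ell$ are paired, let $p_{k\ell}$ be the probability of this event, and let $p_{kk}$ be the probability that $k$ is unpaired. The action $a_{k\ell}(i)\in\{0,1\}$ equals one if agent $k$ is willing to transmit to $\ell$. Each transmission costs it $c_k>0$.

Starting from $w_{k,-1}=0$, the agents run
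$$\psi_{k,i}=w_{k,i-1}+\mu u_{k,i}^*\big[d_k(i)-u_{k,i}w_{k,i-1}\big],\qquad w_{k,i}=\sum_\ell g_{\ell k}(i)\psi_{\ell,i},$$
where, for given $\alpha_k\in[0,1]$,
$$g_{\ell k}(i)=(1-\alpha_k)\mathbf 1_{k\ell}(i)a_{\ell k}(i)\quad(\ell\ne k),\qquad g_{kk}(i)=1-\sum_{\ell\neq k}g_{\ell k}(i).\tag{1}$$
The errors $\widetilde w_{k,i}=w^o-w_{k,i}$ and $\widetilde\psi_{k,i}=w^o-\psi_{k,i}$ satisfy
$$\widetilde\psi_{k,i}=(I-\mu u_{k,i}^*u_{k,i})\widetilde w_{k,i-1}-\mu u_{k,i}^*v_k(i),\qquad \widetilde w_{k,i}=\sum_\ell g_{\ell k}(i)\widetilde\psi_{\ell,i}.\tag{2}$$

### C. Reputation Protocol

Agent $k$ keeps a score $\theta_{\ell k}(i)\in[\varepsilon,1]$ for its neighbor $\ell$, where $0<\varepsilon<1$. The score starts at one. It changes only when the two agents are paired, in which case
$$\theta_{\ell k}(i+1)=\max\{r_k\theta_{\ell k}(i)+(1-r_k)a_{\ell k}(i),\ \varepsilon\}.\tag{3}$$
The action rule analyzed in [1, Sec. V] is
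$$a_{k\ell}(i)=1\iff \theta_{\ell k}(i)\,\big\|(I-\mu R_{u,k})\widetilde w_{k,i-1}\big\|^2_{R_{u,k}}>c_k\chi_k .\tag{4}$$
Here $\chi_k=(1-\delta_kr_k)/(\delta_k(1-r_k))$, and $r_k,\delta_k\in(0,1)$ are smoothing and discount factors. We call (1)–(4) the *exact protocol*.

## III. Stability Analysis and Limiting Behavior

### A. Estimation Performance

When bounding the error, [1] modifies the actions that enter (1). They are set to one in the far field and to zero in the near field. In the middle field, the squared norm in (4) is replaced by its mean, and the score by a constant plus a disturbance independent of all other variables. All three substitutions are instances of one condition, which we impose only where stated.

**Assumption 2 (Independence model of [1]).** For all large $i$ and all $k,\ell$, the weight $g_{\ell k}(i)$ used in (2) is independent of $(\widetilde w_{\ell,i-1},u_{\ell,i},v_\ell(i))$.

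**Lemma 1 (Mean-square stability).** Let Assumption 1 hold. Consider (2) with any random weights satisfying $g_{\ell k}(i)\ge0$ and $\sum_\ell g_{\ell k}(i)=1$.

(a) If $0<\mu\le\gamma/(Nm)$, then
$$\limsup_{i\to\infty}\ \mathbb E\max_k\|\widetilde w_{k,i}\|^2\le 4Ns/\gamma^2 .$$

(b) If Assumption 2 holds and $0<\mu\le\beta/m$, then
$$\limsup_{i\to\infty}\ \max_k\mathbb E\|\widetilde w_{k,i}\|^2\le \mu s/\beta .$$

*Proof.* By induction on (2), all errors have finite second moments. Expanding the square gives, for any row $u$ and column $x$,
$$\|(I-\mu u^*u)x\|^2\le\|x\|^2-2\mu|ux|^2+\mu^2\|u\|^4\|x\|^2.\tag{5}$$

(a) Let $V_i=\max_k\|\widetilde w_{k,i}\|$. Let $e_k$ be the unit vector in the direction of $\widetilde w_{k,i-1}$, or a fixed unit vector if that error is zero. A convex combination is no longer than its longest term, so (2) gives
$$V_i\le H_iV_{i-1}+\mu\max_k\|u_{k,i}^*v_k(i)\|,\qquad H_i=\max_k\|(I-\mu u_{k,i}^*u_{k,i})e_k\|.\tag{6}$$

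Given $\mathcal F_{i-1}$, the variables $z_k=|u_{k,i}e_k|^2$ are independent, with means at least $\beta$ and second moments at most $m$. By Cauchy–Schwarz, as in the Paley–Zygmund inequality,
$$\beta\le\frac\beta2+\sqrt{m\operatorname{Prob}\{z_k>\beta/2\mid\mathcal F_{i-1}\}} .$$
Thus all the $z_k$ exceed $\beta/2$ together with conditional probability at least $(\beta^2/4m)^N$, and so $\mathbb E[\min_kz_k\mid\mathcal F_{i-1}]\ge\gamma$. By (5), $H_i^2\le1-2\mu\min_kz_k+\mu^2\sum_k\|u_{k,i}\|^4$. Therefore
$$\mathbb E[H_i^2\mid\mathcal F_{i-1}]\le1-2\mu\gamma+\mu^2Nm\le(1-\mu\gamma/2)^2 .$$
The triangle inequality in $L^2$, applied to (6), now yields
$$\sqrt{\mathbb EV_i^2}\le(1-\mu\gamma/2)\sqrt{\mathbb EV_{i-1}^2}+\mu\sqrt{Ns}.$$
Iterating proves (a).

(b) Convexity and Assumption 2 give, for large $i$,
$$\mathbb E\|\widetilde w_{k,i}\|^2\le\sum_\ell\mathbb Eg_{\ell k}(i)\cdot\mathbb E\|\widetilde\psi_{\ell,i}\|^2\le\max_\ell\mathbb E\|\widetilde\psi_{\ell,i}\|^2 .$$
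The noise in (2) is independent with zero mean, so (5) gives
$$\mathbb E\|\widetilde\psi_{\ell,i}\|^2\le(1-2\mu\beta+\mu^2m)\,\mathbb E\|\widetilde w_{\ell,i-1}\|^2+\mu^2s .$$
The factor in parentheses is at most $1-\mu\beta$. Iterating proves (b). ∎

### B. Cooperation Rate and Public Cost

As in [1], put $\chi_{\min}=\min_k\chi_k$ and $\rho_{\max}=\max_k\lambda_{\max}(I-\mu R_{u,k})$.

**Theorem 1 (Upper bound on cooperation rate).** Let the errors be as in either case of Lemma 1, and let the actions obey (4). There is a constant $\eta$, independent of $c_1,\dots,c_N$, such that for all sufficiently large $i$ and all $k\neq\ell$,
$$\mathbb E\|\widetilde w_{k,i-1}\|^2_{R_{u,k}}\le\eta\mu\tag{7}$$
and
$$\operatorname{Prob}\{a_{k\ell}(i)=1\}\le\min\Big\{\frac{c^o}{c_k},1\Big\},\qquad c^o=\frac{\eta\mu\rho_{\max}^2}{\chi_{\min}} .\tag{8}$$
In case (a), which includes the exact protocol, any $\eta>4\lambda Ns/(\mu\gamma^2)$ will do. In case (b), which is the setting of [1], any $\eta>\lambda s/\beta$ will do, so that $c^o=O(\mu)$.

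*Proof.* Lemma 1 and $R_{u,k}\le\lambda I$ give (7). In both cases $\mu\le1/\lambda$, so $R_{u,k}(I-\mu R_{u,k})^2\le\rho_{\max}^2R_{u,k}$. Since $\theta_{\ell k}(i)\le1$, rule (4) implies
$$c_k\chi_k\,a_{k\ell}(i)\le\rho_{\max}^2\|\widetilde w_{k,i-1}\|^2_{R_{u,k}} .$$
Taking expectations, which is the Markov step of [1], gives (8). ∎

The cost comparison in [1] follows at once. The expected estimation cost of agent $k$ is $\sigma_{v,k}^2$ plus the left side of (7). Its expected communication cost is
$$c_k\sum_{\ell\ne k}p_{k\ell}\operatorname{Prob}\{a_{k\ell}(i)=1\}\le(1-p_{kk})c^o .$$
The public cost, which sums both terms over the agents, therefore eventually satisfies
$$J^{\rm pub}\le N\eta\mu+\sum_k\sigma_{v,k}^2+c^o\sum_k(1-p_{kk}).$$
This bound does not involve the costs. Agents that always share at a common cost $c$ pay at least $c\sum_k(1-p_{kk})$ in total, which exceeds the bound once $c$ is large.

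*Remark.* The original theorem leaves $\eta$ unspecified, but the discussion before it suggests the value $\kappa/(2\beta)$, where $\kappa=\max_k\sigma_{v,k}^2\operatorname{Tr}(R_{u,k}^2)$. If all $R_{u,k}$ equal $R$, we recover this value to first order by running part (b) in the norm $\|\cdot\|_R$. The contraction factor becomes $1-2\mu\beta+\mu^2\lambda m/\beta$ and the noise term becomes $\mu^2\kappa$.

For unequal covariances that value can fail, even with constant weights. Take $M=1$, $u_{1,i}=\pm2$, $u_{2,i}=\pm1$, $\sigma_{v,1}^2=1/16$ and $\sigma_{v,2}^2=1$, and let both agents always adopt $\psi_{2,i}$. Then $\kappa=\beta=1$, while $\mathbb E\|\widetilde w_{1,i}\|^2_{R_{u,1}}\to4\mu/(2-\mu)$.

### C. Dependence on the Step-Size

It is natural to ask whether $\eta$ can be chosen independently of $\mu$ for the exact protocol too. In general it cannot.

**Proposition 1 (The order $O(\mu)$ can fail).** Let $N=2$, $M=1$, $w^o=1$ and $\alpha_1=\alpha_2=0$, with the agents always paired. Let $u_{k,i}=\pm1$ with equal probabilities, and let $v_k(i)$ be uniform on $[-\sqrt3,\sqrt3]$. Fix $r_k,\delta_k,\varepsilon$ and any $L\ge1$. For every sufficiently small $\mu$ there is a $c_2>0$ such that, with $c_1=\mu(1-\mu)^2L^2/\chi_1$, the exact protocol satisfies
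$$\limsup_{i\to\infty}\operatorname{Prob}\{a_{12}(i)=1\}\ge1/3 .$$

*Proof.* See Appendix A. ∎

Here $\rho_{\max}=1-\mu$, so (8) forces $\eta\ge L^2\chi_{\min}/(3\chi_1)$. Since $L$ is arbitrary, no $\eta$ independent of both the step-size and the costs satisfies (8). The same holds for (7), which implies (8).

## IV. Conclusion

The cooperation-rate bound of [1] follows from one contraction inequality for the largest error in the network, valid for any convex combination weights. The sharper order $c^o=O(\mu)$ holds under the independence model of [1] and can fail without it.

Our constant for the exact protocol is conservative: it grows exponentially with $N$ and does not decrease with $\mu$. We have not determined its best order, nor whether $O(\mu)$ is restored by restrictions such as $0<\alpha_k<1$.

## Appendix A

We prove Proposition 1. When $c_2$ is tiny, agent 2 almost always shares. The agents then exchange estimates while the error of agent 1 is large, and the estimate of agent 1 is discarded as soon as its error is small.

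This is a discrete two-particle Fleming–Viot system. For Brownian particles, Bieniek, Burdzy, and Pal [5, Sec. 2.3] show by comparison with a Bessel process that the two particles never reach the boundary together. That fact motivates the logarithmic test function below, but we use no result from [5].

Write $X_k=\widetilde w_{k,i-1}/\sqrt\mu$ and $Y_k=\widetilde\psi_{k,i}/\sqrt\mu$. Then
$$Y_k=(1-\mu)X_k+\sqrt\mu\,\xi_k,$$
where the $\xi_k$ are independent and uniform on $[-\sqrt3,\sqrt3]$. The state $X$ stays in the box $Q=\{\max_k|X_k|\le\sqrt{3/\mu}\}$, on which $|Y_k-X_k|\le\zeta:=4\sqrt\mu$.

We first study the *ideal chain*, whose next state is
$$X'=\begin{cases}(Y_2,Y_1),&|X_1|>L\quad\text{(swap)},\\ (Y_2,Y_2),&|X_1|\le L\quad\text{(copy)}.\end{cases}$$
Start it anywhere in $Q$. After at least one step, every state is diagonal ($X_1=X_2$) or has $|X_2|>L-\zeta$. After at least two steps, every state produced by a swap also has $|X_1|>L-2\zeta$. Below, $\mu$ is small in terms of $L$, and the constants $C$, $C'$ and those in $O(\cdot)$ depend only on $L$.

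**Step 1: A test function.** Set
$$A=22L^2,\qquad h=\frac{Le^{-2L^2}}{A\sinh(2L^2)}<1,\qquad t=S-L+h .$$
Choose a smooth even function $f$ such that
$$f'(S)=\frac{\sinh(2LS)}{h\sinh(2L^2)}\quad(|S|\le L),\qquad f'(S)=\frac{q(S)}t\quad(S\ge L),$$
where $q$ is nondecreasing, takes values in $[1,5/4]$, and is eventually constant. This is possible because $t$ times the first expression equals one and has positive derivative at $S=L$. We let $q$ follow that product briefly and then level off. For $|S|\le L$,
$$\tfrac12f''(S)-Sf'(S)=\frac{L\cosh(2LS)-S\sinh(2LS)}{h\sinh(2L^2)}\ge A.\tag{9}$$

For a state $X$, put $S=(|X_1|+|X_2|)/2$ and $D=(|X_2|-|X_1|)/2$. Define $F(X)=f(S)$ on the diagonal, and
$$F(X)=f(S)+\frac{2D^2}{3t^2}\qquad\text{on }W=\{\min_k|X_k|\ge L-h/2\}.$$
After two steps the chain stays in the domain of $F$. On $W$ we have $t\ge h/2$ and $|D|\le t$. Hence, for $j=1,2,3$, the derivatives of order $j$ of $F$ on $W$ are $O((1+\|X\|)^{-j})$. The analogous bounds hold for $f$ on $\mathbb R$.

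Let $\mathcal LF=\frac12\Delta F-X\cdot\nabla F$, which on $W$ equals $\frac14(F_{SS}+F_{DD})-SF_S-DF_D$. At points of $W$ with $S\ge L$,
$$F_{SS}+F_{DD}\ge-\frac5{4t^2}+\frac4{3t^2}=\frac1{12t^2},\qquad SF_S+DF_D\le\frac{5S}{4t}+\frac43\le\frac{5L}{4t}+3 .$$
Minimizing over $1/t$ gives, at those points,
$$\mathcal LF\ge\frac1{48t^2}-\frac{5L}{4t}-3\ge-\frac{75}4L^2-3\ge-A.\tag{10}$$

Finally, let $G(X)=f(X_2)-F(X)$ be the gain from replacing $X_1$ by $X_2$. At points of $W$ with $S\ge L$ and $D\ge0$, we have $0\le D/t\le1$ and $|X_2|=S+D$, so
$$G\ge\log\Big(1+\frac Dt\Big)-\frac{2D^2}{3t^2}\ge\Big(\log2-\frac23\Big)\frac Dt\ge\frac D{50t}.\tag{11}$$

**Step 2: The ideal chain swaps often.** Consider any step after the first two. We bound the drift $\mathbb E[F(X')\mid X]-F(X)$ by Taylor's formula, using that $Y-X$ has mean $-\mu X$, covariance $\mu I$, and length $O(\sqrt\mu)$.

* *A swap.* The segment from $X$ to $Y$ lies in $W$, and $F(X')=F(Y)$. The drift is therefore $\mu\mathcal LF(X)+O(\mu^{3/2})$. Either $S\ge L$, or $X$ is within $O(\sqrt\mu)$ of a point with $|X_1|=|X_2|=L$. In both cases (10) shows that the drift is at least $-\mu A-O(\mu^{3/2})$.
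* *A copy following a copy.* The state is diagonal with $S\le L$. By (9), the drift is at least $\mu A-O(\mu^{3/2})$.
* *A copy following a swap.* The drift is $G(X)+O(\mu)$, which is at least $\mu A+G(X)-C\mu$.

Let $\mathcal E$ be the event that the third case occurs. We claim that
$$\mathbb E\big[(G(X)-C\mu)\mathbf 1_{\mathcal E}\big]\ge-O(\mu^{3/2}).\tag{12}$$
Let $Z$ be the state before the swap. Condition on $Z$ and on the noise $\xi_2$ of that swap. This determines $X_1$ and the event $\mathcal E$, on which $\tau=L-|X_1|$ lies in $[0,2\zeta]$. The coordinate $X_2=(1-\mu)Z_1+\sqrt\mu\,\xi_1$ remains random.

If $|Z_1|\ge L+3\zeta$, then $S\ge L$, $D\ge\zeta$ and $t\le D+h$. By (11), $G\ge\zeta/(50(\zeta+h))\ge C\mu$.

Otherwise $L<|Z_1|<L+3\zeta$. Both $|X_k|$ then equal $L+O(\sqrt\mu)$, so $G=D/h+O(\mu)$. The conditional mean of $|X_2|$ is at least $(1-\mu)L$. Hence the conditional mean of $G-C\mu$ is at least $\tau/(2h)-C'\mu$. This quantity is at least $-C'\mu$, and it is negative only when $0\le\tau<2hC'\mu$. Given $Z$, that event has probability $O(\sqrt\mu)$, because $X_1$ is uniform on an interval of length $2\sqrt{3\mu}$. This proves (12).

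If $\pi$ is the probability that the step under consideration is a swap, the three cases combine to give
$$\mathbb EF(X')-\mathbb EF(X)\ge\mu A(1-2\pi)-O(\mu^{3/2}).$$
We sum this over time. For fixed $\mu$, the function $F$ is bounded on its domain within $Q$, so the left side telescopes to a bounded quantity. Thus, for every sufficiently small $\mu$, there is an $n$ such that the expected fraction of swaps in the first $n$ steps is at least $2/5$, from every starting point in $Q$.

**Step 3: Return to the exact protocol.** Fix such $\mu$ and $n$. By (4), agent 1 shares exactly when $\theta_{21}X_1^2>L^2$, and agent 2 shares whenever $\varepsilon\mu(1-\mu)^2X_2^2>c_2\chi_2$.

Initially $X_2\neq0$. At all later times each $X_k$ equals one of the two preceding $Y$'s, so it lies in any interval $I$ with probability at most $|I|/\sqrt\mu$. It follows that
$$\omega:=\sup_{i\ge0}\operatorname{Prob}\{a_{21}(i)=0\}\to0\qquad\text{as }c_2\to0 .$$
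Induction on (3) gives $\mathbb E[1-\theta_{21}(i)]\le\omega$ for all $i$.

Agent 1 departs from the ideal rule only if $1-\theta_{21}>\sqrt\omega$ or $L^2<X_1^2\le L^2/(1-\sqrt\omega)$. The probabilities of both events tend to zero with $\omega$, uniformly in $i\ge1$. We can therefore choose $c_2>0$ so that, at every $i\ge1$, the actions differ from the ideal ones with probability at most $1/(15n)$.

Now take any window of $n$ consecutive times $i\ge1$. Start an ideal chain from the actual state at the beginning of the window, and drive it with the same noise. With probability at least $14/15$, the two processes take the same actions throughout the window. The average of $\operatorname{Prob}\{a_{12}(i)=1\}$ over the window is thus at least $2/5-1/15=1/3$. Since the window is arbitrary, the proposition follows. ∎
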